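# Short Convergence Proofs for Nonconvex Quasi-Variational Problems in Banach Spaces

Claude

*Autonomous unpublished manuscript*

We give short proofs of the three convergence theorems of Bounkhel and Bounekhel, in their setting of reflexive, smooth, strictly convex Banach spaces. For the two proximal schemes, one substitution shows that the iterates are constant. This proves both theorems for a bifunction defined on the constraint set, as in their statements. For a bifunction defined on the whole space, we prove the first theorem when the monotonicity constant is positive and the data are regular at a solution, and we show that both theorems can fail in general. The theorem on the projection scheme follows from Banach's contraction principle, which also gives existence of a solution. Its boundedness assumption can be dropped when the inverse duality mapping is continuous.

## 1. Introduction

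Consider a real Banach space $X$, a set-valued mapping $C:X\rightrightarrows X$ with nonempty closed values, and a bifunction $F$ such that $F(x,x)=0$ whenever $x\in C(x)$. Bounkhel and Bounekhel [1] studied the problem of finding $\bar x$ with

$$\bar x\in C(\bar x),\qquad [-\partial^\pi F(\bar x,\cdot)(\bar x)]\cap N^\pi(C(\bar x);\bar x)\neq\emptyset. \tag{NQVP[C,F]}$$

For $F(x,y)=\langle Tx,y-x\rangle$, with $T:X\to X^*$, it takes the form

$$\bar x\in C(\bar x),\qquad -T\bar x\in N^\pi(C(\bar x);\bar x). \tag{NQVP[C,T]}$$

Earlier versions appear in [2, 3] for Hilbert spaces and in [4] for Banach spaces. Errors in some related schemes were corrected by Ansari and Balooee [5].

The main results of [1] are three convergence theorems, of which we know no other proofs.

1. Theorem 14 concerns a proximal scheme with constant $C$. Its proof combines a Lyapunov sequence, compactness, a comparison of limiting subdifferentials, and the limiting sum rule. We replace all of these by testing the scheme at the current iterate.

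2. Theorem 16 concerns the same scheme with variable $C$. The same test proves it.

3. Theorem 20 concerns a projection scheme for (NQVP$[C,T]$). Its proof starts from a solution and shows that it is a fixed point of the iteration. This takes a characterisation of the normal cone, a lemma on changing the step size, and additional hypotheses. We obtain the fixed point first, so that only the converse implication is needed, and that is a one-line identity. The contraction estimate is the one in [1], applied to two arbitrary points. The use of Banach's principle for quasi-variational inequalities is classical in Hilbert spaces (see [6, 7]).

Our aim is to prove all three theorems without using any result of [1]. The proofs also reveal that the original statements are degenerate: the proximal iterates never move, and the hypotheses of Theorem 20 force $X=\{0\}$. Our version of the latter theorem applies in nontrivial spaces as well.

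## 2. Preliminaries

In [1] the space is reflexive, and the normalised duality mappings $J$ of $X$ and $J^*$ of $X^*$ are single-valued. Accordingly, $X$ is reflexive, smooth, and strictly convex throughout. Then $J$ is a strictly monotone bijection with inverse $J^*$. Put

$$V(x^*,y)=\|x^*\|^2-2\langle x^*,y\rangle+\|y\|^2,$$

$$W(x,y)=\tfrac12[V(Jx,y)+V(Jy,x)]=\langle Jx-Jy,x-y\rangle .$$

Thus $V\ge0$, $V(Jx,x)=0$, and $W(x,y)>0$ for $x\ne y$.

Let $f$ be a real function on a subset of $X$ containing $x$. We write $x^*\in\partial^\pi f(x)$ if, for some $\tau>0$,

$$\langle x^*,y-x\rangle\le f(y)-f(x)+\tau V(Jx,y) \tag{1}$$

for all $y$ near $x$ in the domain of $f$. This is the usual convention that $f=+\infty$ off its domain. The cone $N^\pi(S;x)$ is the subdifferential at $x\in S$ of the indicator function of $S$, so it contains $0$. The generalised projection $\pi_S(x^*)$ is the set of minimisers of $V(x^*,\cdot)$ on $S$.

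A set $S$ is *uniformly $V$-prox-regular* with constant $r\in(0,\infty]$ if

$$\langle x^*,y-x\rangle\le\frac{\|x^*\|}{2r}V(Jx,y)\qquad (x,y\in S,\ x^*\in N^\pi(S;x)).$$

A function $f$ is *uniformly $V$-prox-regular over $S$* with constant $r'\in(0,\infty]$ if (1) holds with $\tau=1/(2r')$ for all $x,y\in S$ and $x^*\in\partial^\pi f(x)$.

Write $\delta_Y$ for the modulus of convexity of a space $Y$. By the standard duality between smoothness and convexity, $X$ is 2-uniformly smooth exactly when, for some $c>0$,

$$\delta_{X^*}(\varepsilon)\ge 2\varepsilon^2/c\qquad(0\le\varepsilon\le2). \tag{2}$$

This is the constant $c$ of [1, Theorem 20]. The next inequality is due to Alber [8]; we include a direct proof.

**Lemma 1.** *If (2) holds, then*

$$\|a-b\|^2\le c\left(\|a\|^2-2\langle J^*a,b\rangle+\|b\|^2\right)\qquad(a,b\in X^*). \tag{3}$$

*Proof.* We may assume $X\ne\{0\}$. Then $\delta_{X^*}(2)\le1$, so $c\ge8$. Write $a=su$ and $b=tv$, with $s,t\ge0$ and unit vectors $u,v$. Since
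$$1+\langle J^*u,v\rangle\le\|u+v\|\le2-2\delta_{X^*}(\|u-v\|),$$
we have

$$\begin{aligned}\|a\|^2-2\langle J^*a,b\rangle+\|b\|^2&=(s-t)^2+2st(1-\langle J^*u,v\rangle)\\&\ge(s-t)^2+4st\,\delta_{X^*}(\|u-v\|).\end{aligned} \tag{4}$$

Put $Q=(s-t)^2+st\|u-v\|^2$. By (2) and (4), the right side of (3) is at least $8Q$. The left side is at most $2Q$, because $\|a-b\|\le|s-t|+\min\{s,t\}\|u-v\|$. □

## 3. Main Results

Two elementary facts connect the schemes with the problems. The first serves for both proximal schemes.

**Proposition 2.** *Let $S\subset X$, $F:S\times S\to\mathbf R$, $\lambda>0$, and $\rho\ge0$. Suppose that $x,x^+\in S$, $F(x,x)=0$, and*

$$\lambda^{-1}\langle Jx-Jx^+,y-x^+\rangle\le F(x,y)+\rho V(Jx,y)\qquad(y\in S).$$

*Then $x^+=x$ and*

$$F(x,y)+\rho V(Jx,y)\ge0\qquad(y\in S). \tag{5}$$

*In particular, $0\in\partial^\pi F(x,\cdot)(x)$.*

*Proof.* Taking $y=x$ gives $W(x,x^+)\le0$, so $x^+=x$. The hypothesis now reads (5), which gives (1) for $f=F(x,\cdot)$, $x^*=0$, and any $\tau>\rho$. □

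The second serves for the projection scheme.

**Proposition 3.** *If $\rho>0$ and $x\in\pi_S(Jx-\rho y^*)$, then $-y^*\in N^\pi(S;x)$.*

*Proof.* For every $y\in S$,

$$0\le V(Jx-\rho y^*,y)-V(Jx-\rho y^*,x)=V(Jx,y)+2\rho\langle y^*,y-x\rangle.$$

This is (1) for the indicator function of $S$, with $x^*=-y^*$ and $\tau=1/(2\rho)$. □

## 4. Convergence Analysis

### 4.1. Case 1: A Fixed Constraint Set

Here $C$ is a nonempty closed set. The scheme is Algorithm 13 of [1], indexed from $0$.

**Algorithm 4.** Fix $\rho\ge0$, numbers $\lambda_n>0$, and $x_0\in C$. Given $x_n$, take $x_{n+1}\in C$ with

$$\lambda_n^{-1}\langle Jx_n-Jx_{n+1},y-x_{n+1}\rangle\le F(x_n,y)+\rho V(Jx_n,y) \tag{6}$$

for all $y\in C$.

**Theorem 5.** *Let $F:C\times C\to\mathbf R$ vanish on the diagonal. Every sequence produced by Algorithm 4 is constant, and its value solves* (NQVP$[C,F]$).

*Proof.* Proposition 2 with $S=C$ gives $x_n=x_0$ for all $n$, and $0\in\partial^\pi F(x_0,\cdot)(x_0)$. Also $0\in N^\pi(C;x_0)$. □

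This contains [1, Theorem 14], which is stated for $F:C\times C\to\mathbf R$. None of its eight numbered assumptions is needed.

One could instead take $F$ to be defined on $X\times X$, as in the introduction of [1]. Then (1) also tests points outside $C$, and the subdifferential may be smaller. Under this reading Theorem 14 is false when its monotonicity constant $\sigma$ is zero (Example 10). For $\sigma>0$ it again has a short proof.

**Theorem 6.** *Let $F:X\times X\to\mathbf R$ satisfy $F(x,x)=0$ on $C$. Suppose that*

1. *(NQVP$[C,F]$) has a solution $\bar x$;*
2. *$C$ is uniformly $V$-prox-regular with constant $r$;*
3. *$F(\bar x,\cdot)$ is $\gamma$-Lipschitz near $\bar x$ and uniformly $V$-prox-regular over $C$ with constant $r'$;*
4. *$F(x,y)+F(y,x)\le-\sigma W(x,y)$ for $x,y\in C$, where $\sigma>0$;*
5. *$2\rho\le\rho_0\le\sigma/3$, where $\rho_0=\gamma/(2r)+1/(2r')$.*

*Then every sequence produced by Algorithm 4 satisfies $x_n=\bar x$ for all $n$.*

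In [1] the prox-regularity in assumption 3 is written for $F(x_{n+1},\cdot)$, but it is applied to $F(\bar x,\cdot)$, in formula (40) there.

*Proof.* Choose $y^*\in\partial^\pi F(\bar x,\cdot)(\bar x)$ with $-y^*\in N^\pi(C;\bar x)$. Smoothness gives $V(J\bar x,\bar x+th)=o(t)$ for each $h\in X$, so (1) and the Lipschitz condition yield $\|y^*\|\le\gamma$. Adding the two prox-regularity inequalities gives $F(\bar x,y)\ge-\rho_0V(J\bar x,y)$ on $C$. Hence, by assumptions 4 and 5,

$$F(y,\bar x)+\rho V(Jy,\bar x)\le(2\rho_0-\sigma)W(y,\bar x)\le-\frac\sigma3W(y,\bar x)\qquad(y\in C). \tag{7}$$

Apply Proposition 2 to the restriction of $F$ to $C\times C$. The sequence is constant, and by (5) the left side of (7) is nonnegative at $y=x_0$. Thus $x_0=\bar x$. □

*Remark 7.* Inequality (7) also handles the implicit variant of the scheme, in which $x_{n+1}$ replaces $x_n$ on the right of (6). Keep the assumptions of Theorem 6, and let $X$ be uniformly convex and $\lambda_n\ge\lambda>0$. Testing at $\bar x$ gives

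$$\begin{aligned}V(Jx_{n+1},\bar x)-V(Jx_n,\bar x)+V(Jx_n,x_{n+1})&=2\langle Jx_n-Jx_{n+1},\bar x-x_{n+1}\rangle\\&\le-\frac{\lambda\sigma}{3}V(Jx_{n+1},\bar x).\end{aligned}$$

So $V(Jx_n,\bar x)\to0$ geometrically. Inequality (4), written for $X$ in place of $X^*$, then gives $x_n\to\bar x$.

### 4.2. Case 2: A Moving Constraint Set

Put $S=\operatorname{Im}C=\bigcup_{x\in X}C(x)$. The scheme is Algorithm 15 of [1].

**Algorithm 8.** Fix $\rho\ge0$, numbers $\lambda_n>0$, and $x_0\in C(x_0)$. Given $x_n$, take $x_{n+1}\in C(x_n)$ satisfying (6) for all $y\in S$.

**Theorem 9.** *Let $F:S\times S\to\mathbf R$ satisfy $F(x,x)=0$ whenever $x\in C(x)$. Every sequence produced by Algorithm 8 is constant, and its value solves* (NQVP$[C,F]$).

*Proof.* Since $F(x_0,x_0)=0$, Proposition 2 and induction give $x_n=x_0$ for all $n$, and $0\in\partial^\pi F(x_0,\cdot)(x_0)$. Moreover, $x_0\in C(x_0)$ and $0\in N^\pi(C(x_0);x_0)$. □

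This contains [1, Theorem 16], with the domain written there as $C\times C$ understood as $\operatorname{Im}C\times\operatorname{Im}C$. None of its seven numbered assumptions is needed.

If $F$ is defined on $X\times X$, the iterates of both schemes are still constant and satisfy (5). This includes the inequalities that [1] reaches before appealing to its Proposition 12. The next example shows that this last step is not valid in general.

*Example 10.* Let $X=\mathbf R$, let $C$ be constant, and let $F(x,y)=-\operatorname{dist}(y,C)$ on $X\times X$. Take $\rho=0$, $\lambda_n=\gamma=1$, and $r=r'=\infty$. For the two sets below, $F$ vanishes on $C\times C$, and $\partial^\pi F(x,\cdot)$ equals $\{0\}$ at interior points of $C$ and is empty at boundary points.

- With $C=[0,1]$ and $\sigma=0$, the numbered assumptions of [1, Theorem 14] hold, and the solution set is $(0,1)$.
- With $C=\{0\}$ and $\sigma=1$, those of [1, Theorem 16] hold, and there is no solution.

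In both cases $x_n\equiv0$ satisfies (6), but $0$ is not a solution.

### 4.3. Case 3: The Operator Problem

Eliminating the auxiliary variables from Algorithm 17 of [1] leaves the following iteration.

**Algorithm 11.** Fix $\rho>0$ and $x_0\in X$. Set $x_{n+1}=G(x_n)$, where

$$G(x)=\pi_{C(x)}(Jx-\rho Tx).$$

**Theorem 12.** *Let $X$ be 2-uniformly smooth, with $c$ as in (2). Let $\alpha,\beta,\xi>0$ and $k\in(0,1)$. Suppose that, for all $x,y\in X$ and $x^*,y^*\in X^*$,*

1. *$\|Tx-Ty\|\le\beta\|Jx-Jy\|$;*
2. *$\langle J^*(Tx-Ty),Jx-Jy\rangle\ge\alpha\|Jx-Jy\|^2$;*
3. *$\pi_{C(x)}(x^*)$ is a single point, and*
$$\|J\pi_{C(x)}(x^*)-J\pi_{C(y)}(y^*)\|\le\xi\|x^*-y^*\|+k\|Jx-Jy\|;$$
4. *$c\xi^2(1-2\rho\alpha+\rho^2\beta^2)<(1-k)^2$.*

*Then there are a solution $\bar x$ of* (NQVP$[C,T]$) *and $\theta\in(0,1)$ such that the iterates of Algorithm 11 satisfy*

$$\|Jx_n-J\bar x\|\le\theta^n\|Jx_0-J\bar x\|. \tag{8}$$

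*If $J^*$ is continuous (for example, if $X$ is uniformly convex), or if $T$ is bounded on $X$, then $x_n\to\bar x$ in norm.*

*Proof.* The case $X=\{0\}$ is trivial, so assume $X\neq\{0\}$. Since $J$ is a bijection onto $X^*$, the metric $d(x,y)=\|Jx-Jy\|$ on $X$ is complete. Put $a=\rho(Tx-Ty)$ and $b=Jx-Jy$. Lemma 1 and assumptions 1 and 2 give

$$\|b-a\|^2\le c(1-2\rho\alpha+\rho^2\beta^2)\|b\|^2.$$

By assumption 3,

$$d(Gx,Gy)\le\xi\|b-a\|+k\|b\|\le\theta\,d(x,y),\qquad\theta:=k+\xi\sqrt{c(1-2\rho\alpha+\rho^2\beta^2)},$$

and $\theta<1$ by assumption 4. Banach's contraction principle gives a fixed point $\bar x$ of $G$ satisfying (8). It lies in $C(\bar x)$, and it is a solution by Proposition 3.

If $J^*$ is continuous, then $x_n=J^*Jx_n\to\bar x$. If $\|Tx\|\le L$ on $X$, then assumption 2 with $y=0$ gives $\alpha\|x\|\le2L$ for every $x\in X$, which happens only in the trivial case. □

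Theorem 12 contains [1, Theorem 20]. Our assumptions 1–3 are assumptions (3), (4), and (6) there, where (6) treats the projection as a point for all arguments. Assumption (2) there is the boundedness of $T$. Assumptions (7) and (8) there imply

$$\left|\rho-\frac{\alpha}{\beta^2}\right|<\frac1{\beta^2}\sqrt{\alpha^2-\beta^2\left(1-\frac{(1-k)^2}{c\xi^2}\right)},$$

and squaring gives our assumption 4.

*Remark 13.* The original proof also uses the continuity of $J^*$, in its last line. Once that continuity is granted, Theorem 12 dispenses with assumptions (1), (2), and (5) of [1, Theorem 20], with the bound $\rho<(\mu-\delta_0)/L$, and with the condition $x_0\in C(x_0)$. The remaining assumptions can be met in every space considered in Theorem 12: take $C(x)=X$, $T=J$, $\alpha=\beta=\xi=1$, and $\rho$ close to $1$.
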